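# Competitive exclusion in individual adaptation: how irrelevant variables detune an adaptive MCMC scheme

Claude

*Autonomous unpublished manuscript*

**Abstract.** The individual adaptation algorithm for Bayesian variable selection tunes an add probability and a delete probability for each variable, using a single acceptance probability as feedback. It is known to be ergodic. We ask which proposal it learns. For every posterior distribution, we obtain an identity linking the two probabilities to the posterior inclusion odds. We then show that the variables compete for acceptance, and that irrelevant variables can force the others down to the lower bound $\epsilon$ on the tuning parameters. On a class of regression problems, the Monte Carlo variance is at least of order $1/\epsilon$ from every starting value. Arbitrarily weak dependence is enough for the adaptation to turn a spectral gap which does not depend on the number of variables into one of order $\epsilon$ or less.

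## 1 Introduction

Consider a linear regression with $n$ responses $Y$ and $p$ candidate variables, which form the columns of a matrix $X$. A model is a vector $\gamma\in\{0,1\}^p$ which selects the columns $X_\gamma$. We centre the data, give the coefficients the prior $\mathrm N(0,g\sigma^2I)$ and take $p(\sigma^2)\propto\sigma^{-2}$. The posterior distribution on models is then
$$
\pi(\gamma)\propto p(\gamma)\det(I+gX_\gamma^TX_\gamma)^{-1/2}\left\{Y^TY-Y^TX_\gamma(X_\gamma^TX_\gamma+g^{-1}I)^{-1}X_\gamma^TY\right\}^{-(n-1)/2}. \tag{1}
$$
The prior $p(\gamma)$ usually includes the variables independently, each with probability $h$. The posterior inclusion probabilities (PIPs) $\psi_j=\pi(\gamma_j=1)$ are estimated by Markov chain Monte Carlo (MCMC).

Griffin, Łatuszyński and Steel (2014) proposed the individual adaptation (IA) algorithm for this task. It has an add probability $A_j$ and a delete probability $D_j$ for each variable, and adjusts them towards a target acceptance rate. They proved ergodicity and a weak law of large numbers. In their experiments the final parameters differed between runs, while $A_j/D_j$ was consistently near $\psi_j/(1-\psi_j)$. They gave a heuristic explanation which assumes an independent posterior.

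Later work has developed related samplers. Griffin, Łatuszyński and Steel (2021) identify the optimal parameters for independent posteriors. Their adaptively scaled algorithm (ASI) multiplies estimates of these parameters by a common factor, and they prove a strong law for it. Liang, Livingstone and Griffin (2022) combine this construction with informed proposals. Staerk, Kateri and Ntzoufras (2024) prove convergence of the parameters of an adaptive independence sampler, in which the parameters are running estimates of the PIPs. To our knowledge, nothing has been proved about where the IA update takes its $2p$ parameters.

Adaptive algorithms can fail to be ergodic (Roberts and Rosenthal, 2007), and those which violate the containment condition can be very inefficient (Łatuszyński and Rosenthal, 2014). Neither problem affects IA. The closest question to ours is that of Vihola (2011), who asks whether the Adaptive Metropolis covariance can collapse and gives conditions under which it does not.

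This paper shows that IA does collapse. Irrelevant variables move away from their ideal tuning until they have used up the rejections that the target rate allows. Variables which depend on other variables then fall short of the target, and the algorithm almost stops proposing to change them. This is an instance of Volterra's principle of competitive exclusion (see McGehee and Armstrong, 1977).

Section 2 derives the mean field of the algorithm and Section 3 treats the ratio $A_j/D_j$. Section 4 contains the two main theorems, Section 5 gives regression examples and Section 6 discusses the scope of the results. The longer proofs are in the appendix.

## 2 The individual adaptation algorithm and its mean field

Let $\pi$ be any positive distribution on $\{0,1\}^p$. Fix $0<\epsilon<1/3$ and a target rate $0<\tau<1$. The tuning parameter is $\eta=(A,D)\in\Delta=[\epsilon,1-\epsilon]^{2p}$. The proposal $q_\eta$ treats the variables independently. It adds variable $j$ with probability $A_j$ if it is excluded, and deletes it with probability $D_j$ if it is included. We write $P_\eta$ for the Metropolis–Hastings kernel.

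Adaptation acts on $z=(u,v)\in\mathbb R^{2p}$, where
$$
u_j=\log\frac{A_j-\epsilon}{1-\epsilon-A_j},\qquad v_j=\log\frac{D_j-\epsilon}{1-\epsilon-D_j}.
$$
Let $a$ be the acceptance probability at iteration $i$, and let $\phi_i=ci^{-\lambda}$ with $c>0$ and $1/2<\lambda\le1$. The **IA algorithm** adds $\phi_i(a-\tau)$ to $u_j$ if it proposed to add $j$, and to $v_j$ if it proposed to delete $j$.

The version with **reverse acceptance probability acceleration (RAPA)** also uses the acceptance probability $a'$ of the reverse move and a weight $w\in[0,1]$. The increment of $u_j$ is $\phi_i(a-\tau)(1-wa)$ after a proposed addition and $\phi_i(a'-\tau)wa$ after a proposed deletion. The rule for $v_j$ is symmetric. All our results hold for both versions.

Put $Q(\gamma,\gamma')=\pi(\gamma)q_\eta(\gamma,\gamma')$. A star exchanges the two arguments, so that $Qa=\min(Q,Q^*)$ is symmetric. In stationarity, an addition and a deletion of $j$ are proposed with probabilities
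$$
x_j=(1-\psi_j)A_j,\qquad y_j=\psi_jD_j,
$$
which we call the *flows* of $j$. By symmetry, accepted additions and accepted deletions of $j$ have the same probability $F_j$. The stationary mean increment of $(u_j,v_j)$ is therefore $\phi_if_j(\eta)$, where
$$
f_j(\eta)=(F_j-\tau x_j,\;F_j-\tau y_j). \tag{2}
$$
The same symmetry cancels the terms involving $w$, so RAPA has the same mean field $f$.

Let $\pi_j^s$ be the law of $\gamma_{-j}$ given $\gamma_j=s$. Let $R_j^s$ be the joint law of $(\gamma_{-j},\gamma'_{-j})$ under $Q$ given $\gamma_j=s$. Then $F_j=\sum\min(x_jR_j^0,\,y_jR_j^{1*})$. With $B_j=\sum\min(R_j^0,R_j^{1*})$, it follows that
$$
B_j\min(x_j,y_j)\le F_j\le\min\{x_j,\;y_j,\;B_j\max(x_j,y_j)\}. \tag{3}
$$
Thus $B_j$ is the acceptance rate of moves which change $j$ when its two flows are equal. It does not depend on $A_j$ or $D_j$. A variable with $B_j<\tau$ therefore cannot reach the target by being proposed less often.

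Write $V_j=\psi_j(1-\psi_j)$, and let $\mathrm{Gap}(\eta)$ be one minus the second largest eigenvalue of $P_\eta$. The function $\gamma_j$ has Dirichlet form $F_j$, so
$$
\mathrm{Gap}(\eta)\le F_j/V_j\le\min(A_j,D_j)/V_j. \tag{4}
$$
Finally, define
$$
t_T=\sum_{i\le T}\phi_i,\qquad \langle\Lambda\rangle_T=\frac1{t_T}\sum_{i\le T}\phi_i\Lambda(\eta^{(i)}),\qquad \hat\psi_{j,T}=\frac1T\sum_{i\le T}\gamma_j^{(i)}.
$$
The following lemma connects the mean field to the algorithm.

**Lemma 1.**

*(i) We have $z^{(T+1)}=z^{(1)}+\sum_{i\le T}\phi_if(\eta^{(i)})+\xi_T$, where $\xi_T$ converges almost surely. Moreover, $\sup_T|\xi_T|\to0$ in probability as $c\to0$.*

*(ii) Let $Z:\mathbb R^{2p}\to\mathbb R$ be Lipschitz and bounded above, and let $\Lambda$ be continuous on $\Delta$. If $\nabla Z\cdot f\ge\Lambda$ almost everywhere, then $\limsup_T\langle\Lambda\rangle_T\le0$ almost surely.*

*(iii) As $T\to\infty$,*
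$$
T\,\mathrm E(\hat\psi_{j,T}-\psi_j)^2\ge \mathrm E\Big[\frac1T\sum_{i\le T}\frac{2V_j^2}{F_j(\eta^{(i)})}\Big]-V_j+o(1).
$$

## 3 The ratio of the add and delete probabilities

The relationship observed by Griffin et al. (2014) is a consequence of reversibility and does not need independence.

**Theorem 1.** *For every positive $\pi$ and every $j$, almost surely,*
$$
\tau\left\{(1-\psi_j)\langle A_j\rangle_T-\psi_j\langle D_j\rangle_T\right\}=\frac{v_j^{(T+1)}-u_j^{(T+1)}+O(1)}{t_T}.
$$
*In particular, $\langle A_j\rangle_T/\langle D_j\rangle_T\to\psi_j/(1-\psi_j)$ whenever $v_j^{(T)}-u_j^{(T)}=o(t_T)$. If $\eta^{(i)}$ converges to a limit with $A_j,D_j>\epsilon$, then at that limit*
$$
\tau\le\frac{A_j/D_j}{\psi_j/(1-\psi_j)}\le\frac1\tau .
$$
*The middle term equals $1$ if, in addition, $A_j,D_j<1-\epsilon$.*

*Proof.* The identity follows by subtracting the two components of (2) in Lemma 1(i). If $\eta^{(i)}\to\eta$, then $z^{(T)}/t_T\to f(\eta)$. Hence, at the limit,
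$$
A_j>\epsilon\ \Rightarrow\ F_j\ge\tau x_j,\qquad A_j<1-\epsilon\ \Rightarrow\ F_j\le\tau x_j, \tag{5}
$$
and likewise for $D_j$ and $y_j$. If $A_j,D_j>\epsilon$, then $\tau\max(x_j,y_j)\le F_j\le\min(x_j,y_j)$. If both are also below $1-\epsilon$, then $\tau x_j=F_j=\tau y_j$. ∎

By (4), good mixing also requires $A_j$ and $D_j$ to be large enough. We now turn to their size.

## 4 Posterior distributions with many irrelevant variables

### 4.1 Arbitrary starting values

Let $S$ be a block of variables. We call $j\in S$ **$\delta$-dependent** if:

- $\delta\le\psi_j\le1-\delta$ and $|\psi_j-1/2|\ge\delta$;
- with posterior probability at least $2\delta$, the odds of $\gamma_j=1$ given $\gamma_{S\setminus\{j\}}$ differ from $\psi_j/(1-\psi_j)$ by a factor of at least $4/\tau$, in either direction.

Partition the variables into a *background* $I$, blocks $S_1,\dots,S_M$ and a remainder $S_0$. Let $\tilde\pi$ be the product of the marginal laws of $\gamma_{S_0},\dots,\gamma_{S_M}$ and of the individual $\gamma_k$, $k\in I$. We write $\|\cdot\|$ for total variation distance.

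**Condition C$(\delta,\kappa)$.**

1. Every $k\in I$ has $\psi_k\le\kappa$, and $m=\sum_{k\in I}\psi_k\ge1/\kappa$.
2. We have $M\ge1/\kappa$, and there is a set $J$ consisting of one $\delta$-dependent variable from each of $S_1,\dots,S_M$.
3. We have $\|\pi_j^s-\tilde\pi_j^s\|\le\kappa$ for all $j\in I\cup J$ and $s\in\{0,1\}$.

The blocks can have any size and the law of the remainder is arbitrary. Put $V=\min_{j\in I\cup J}V_j$.

**Theorem 2.** *For every $\delta>0$ and $\tau\in(0,1)$ there is $\kappa>0$ with the following property. Suppose that $\pi$ satisfies C$(\delta,\kappa)$ and that $\epsilon\le\kappa$. Then, for every starting value and every $c$ and $\lambda$:*

*(a) Almost surely,*
$$
\liminf_{T\to\infty}\langle 1/\mathrm{Gap}\rangle_T\ge\frac{\delta\tau V}{8\epsilon}.
$$

*(b) If $\lambda<1$, there is $C>0$, depending only on $\delta$, $\tau$ and $\lambda$, such that*
$$
\liminf_{T\to\infty}\ \max_j\ T\,\mathrm E(\hat\psi_{j,T}-\psi_j)^2\ge \frac{CV^2}{\epsilon}-\frac14 .
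$$

*(c) Almost surely on the event that $\eta^{(i)}$ converges, the limit has $\min(A_j,D_j)=\epsilon$ for all but at most $144/(\delta\tau)^4$ of the $M$ variables in $J$.*

Parts (a) and (b) do not assume that the parameters converge. Fix the data and the starting value of $\eta$. Without adaptation, the asymptotic variances are finite and do not involve $\epsilon$. With adaptation, the bound in (b) tends to infinity as $\epsilon\to0$. Adaptation can therefore lose an arbitrarily large factor against the proposal from which it started.

### 4.2 A well-tuned starting value

The next result needs only one block, in which the dependence can be arbitrarily weak. Let $\nu$ be a positive distribution on $\{0,1\}^b$ under which no coordinate is independent of the remaining ones. We call these $b$ variables the *core*, and append $N$ background variables:
$$
\pi=\nu\otimes\mathrm{Bernoulli}(\psi)^{\otimes N}. \tag{6}
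$$
For an independent variable with $\psi<1/2$, the optimal parameters are $A=\psi/(1-\psi)$ and $D=1$ (Griffin et al., 2021). We start the background near these values:
$$
A_j^{(1)}=D_j^{(1)}=\psi\quad(j\le b),\qquad A_k^{(1)}=\frac{\bar D\psi}{1-\psi},\quad D_k^{(1)}=\bar D\quad(k>b). \tag{7}
$$

**Theorem 3.** *For every such $\nu$ and every $\tau\in(0,1)$ there is $\kappa>0$ with the following property. Let $\psi\le\kappa$, $N\psi\ge1/\kappa$ and $\epsilon\le1/N$. Start from (7), with $\bar D<1-\epsilon$ sufficiently close to $1-\epsilon$.*

*(a) The initial kernel has $\mathrm{Gap}(\eta^{(1)})\ge\kappa\psi$.*

*(b) With probability tending to one as $c\to0$, every core variable $j$ satisfies*
$$
\limsup_{i\to\infty}\max(x_j^{(i)},y_j^{(i)})\le\epsilon,\qquad\text{and hence}\qquad\limsup_{i\to\infty}\mathrm{Gap}(\eta^{(i)})\le\epsilon/V_j .
$$

*(c) For all sufficiently small $c$, every core variable $j$ satisfies*
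$$
\liminf_{T\to\infty}T\,\mathrm E(\hat\psi_{j,T}-\psi_j)^2\ge V_j^2/\epsilon-V_j.
$$

For fixed $\psi$, the initial gap is bounded below uniformly in $p$. The adapted gap is $O(1/p)$ when $\epsilon=1/p$, and the upper bound shrinks in proportion to $\epsilon$. No choice of $\tau$ avoids the phenomenon.

## 5 Examples

The posterior (1) factorises over mutually orthogonal groups of columns, provided that all but one of the groups are orthogonal to $Y$. Both examples use this fact.

### 5.1 Appending irrelevant variables

Take any regression on $b$ variables whose posterior $\nu$ has no independent coordinate, and suppose that $n\ge N+b+2$. Append $N$ centred columns of equal length which are orthogonal to $Y$, to the original columns and to each other. The posterior is exactly (6), with
$$
\frac{\psi}{1-\psi}=\frac{h}{1-h}\,(1+g|X_k|^2)^{-1/2}.
$$
The new columns leave the posterior of the original variables unchanged. In the range covered by Theorem 3, they nevertheless force the flows of every original variable down to $\epsilon$ or less.

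### 5.2 Duplicated variables with $p\gg n$

Let $S_0$ be any regression. Let each of $S_1,\dots,S_M$ consist of two copies of a column which is orthogonal to $Y$ and to the other groups. Take $g|X_j|^2=1000$, $h=0.05$ and $\tau=0.45$.

The conditional odds of a variable in such a pair are about $0.00166$ if its partner is excluded and $0.0372$ if it is included. Its marginal odds are about $0.00172$, so it is $\delta$-dependent with $\delta=0.0008$. With equal flows, proposals which change this variable alone are accepted at rate $1-\|\pi_j^0-\pi_j^1\|>0.96$, far above the target.

For the background, take $N$ centred unit vectors which are orthogonal to $Y$ and to the blocks and remainder. Let their pairwise inner products tend to zero uniformly as $N\to\infty$, which is possible when $\log N=o(n)$. Give these variables their own prior odds $\sqrt{1+g}\,m_0/N$, where $m_0=2/\kappa$.

A background model $\gamma$ of size $|\gamma|$ has posterior weight proportional to $(m_0/N)^{|\gamma|}W(\gamma)$. Here $1\le W(\gamma)\le(1+g)^{|\gamma|/2}$, and $W\to1$ uniformly on models of bounded size. Under the product law with odds $m_0/N$, all exponential moments of $|\gamma|$ are bounded in $N$. Hence $\mathrm E(|W-1|\mid\gamma_k=s)\to0$ uniformly in $k$ and $s$. It follows that $\psi_k\sim m_0/N$ uniformly in $k$, and that the distances in Condition C tend to zero. Theorem 2 therefore applies when $M\ge1/\kappa$ and $N$ is large.

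## 6 Discussion

The IA update ties the ratio $A_j/D_j$ to the posterior odds, but it does not protect the common scale of the two parameters. In the settings above, the long-run efficiency is limited by $\epsilon$. This suggests monitoring the number of variables with a non-negligible PIP for which $\min(A_j,D_j)$ is near $\epsilon$. It also gives a theoretical reason for the common scale used in ASI, which prevents individual scales from separating.

The results have several limits. We have not proved that the tuning parameters converge. Theorem 3 uses a particular start and a step constant $c$ whose permitted size may depend on $N$ and $\epsilon$. The constants are not optimised and the conclusions concern long runs, so they do not contradict the good performance reported by Griffin et al. (2014). The exploratory algorithm of Griffin et al. (2021) uses a different update based on thresholds, and our proofs do not cover it.

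## A Supplementary material: proofs

### A.1 Proof of Lemma 1

We use the standard decomposition based on the Poisson equation (Benveniste, Métivier and Priouret, 1990; see also Laitinen and Vihola, 2024). Constants in this subsection may depend on $\pi$ and $\epsilon$.

Let $U(z,\gamma,\gamma')$ be bounded and Lipschitz in $z$. Put $U_1(z,\gamma)=\sum_{\gamma'}q_\eta(\gamma,\gamma')U(z,\gamma,\gamma')$ and $\bar U(z)=\sum QU$. The entries of $P_\eta$ are bounded away from zero and are Lipschitz on $\Delta$. Hence the $\pi$-centred solution of $\hat U_z-P_\eta\hat U_z=U_1-\bar U$ is bounded and Lipschitz in $z$.

At iteration $i$, with every function evaluated at $z^{(i)}$,
$$
U-\bar U=(U-U_1)+\{\hat U(\gamma^{(i+1)})-P_\eta\hat U(\gamma^{(i)})\}+\{\hat U(\gamma^{(i)})-\hat U(\gamma^{(i+1)})\}. \tag{8}
$$
Multiply by $\phi_i$ and sum. The first two terms give a martingale whose $L^2$ norm is $O(c)$. Since $|z^{(i+1)}-z^{(i)}|=O(\phi_i)$, summation by parts shows that the third gives a convergent series with partial sums $O(\phi_1+\sum\phi_i^2)$. Thus $\sum\phi_i(U-\bar U)$ converges almost surely. By Doob's inequality, the supremum of its absolute partial sums tends to zero in probability as $c\to0$. Taking $U$ to be the increment of $z$ divided by $\phi_i$ proves (i).

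For (ii), convolve $Z$ with a smooth density supported in a ball of radius $r$. The result $Z_r$ is bounded above and has bounded first and second derivatives. Since $f$ and $\Lambda$ are uniformly continuous in $z$, we have $\nabla Z_r\cdot f\ge\Lambda-o(1)$ uniformly as $r\to0$. Taylor's formula and the preceding paragraph give, almost surely,
$$
Z_r(z^{(T+1)})=\sum_{i\le T}\phi_i(\nabla Z_r\cdot f)(z^{(i)})+O(1).
$$
Divide by $t_T$, let $T\to\infty$, and then let $r\to0$.

For (iii), sum (8) without weights for $U=\gamma_j$. This writes $T(\hat\psi_{j,T}-\psi_j)$ as a martingale plus a remainder which is deterministically $O(1+t_T)=o(\sqrt T)$. The conditional variances of the martingale are $P_\eta\hat U^2-(P_\eta\hat U)^2$. Their $\pi$-mean is the asymptotic variance $\sigma_j^2(\eta)$ of $\gamma_j$ under $P_\eta$. Applying (8) to these conditional variances gives
$$
T\,\mathrm E(\hat\psi_{j,T}-\psi_j)^2=\frac1T\sum_{i\le T}\mathrm E\,\sigma_j^2(\eta^{(i)})+o(1).
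$$
The spectral measure $\mu$ of $\gamma_j-\psi_j$ has mass $V_j$ and satisfies $\int(1-s)\,\mu(ds)=F_j$. By the Cauchy–Schwarz inequality,
$$
\sigma_j^2=\int\frac{2}{1-s}\,\mu(ds)-V_j\ge\frac{2V_j^2}{F_j}-V_j.\qquad∎
$$

### A.2 Acceptance rates for product distributions

Suppose that $\gamma_S$ is independent of the other variables, so that $Q=Q_S\otimes Q_{-S}$. Define
$$
G(s,t)=\sum\min(sQ_{-S},\,tQ_{-S}^*),\qquad \Phi_{-S}=G(1,1),\qquad r_S=\|Q_S-Q_S^*\|.
$$
The function $G$ is symmetric, concave and homogeneous of degree one. It is non-decreasing and 1-Lipschitz in each argument. Concavity plays a similar role in the comparison of noisy acceptance ratios by Andrieu and Vihola (2016). We obtain
$$
\Phi_{-S}\min(s,t)\le G(s,t)\le\min\{s,\;t,\;\Phi_{-S}(s+t)/2\}. \tag{9}
$$
The last bound is attained at $s=t$, so concavity also gives
$$
G(s',t)-G(s,t)\le(s'-s)\,\Phi_{-S}/2\qquad(s'\ge s\ge t). \tag{10}
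$$
Let $\Phi=\sum\min(Q,Q^*)$ be the overall acceptance rate. Since $\Phi=\sum G(Q_S,Q_S^*)$, (9) implies
$$
(1-r_S)\Phi_{-S}\le\Phi\le\Phi_{-S}. \tag{11}
$$

We also have $\Phi\le\sum\sqrt{QQ^*}$, and this Hellinger affinity is multiplicative over independent blocks. A block $S$ contributes a factor of at most $(1-r_S^2)^{1/2}$, by the Cauchy–Schwarz inequality. A single independent variable $k$ contributes $1-H_k$, where $H_k=(\sqrt{x_k}-\sqrt{y_k})^2$. If each variable in $I$ is independent of all other variables, then
$$
B_k=\Phi_{-\{k\}}\ge\Phi\quad(k\in I),\qquad \Phi\le e^{-H},\qquad H=\sum_{k\in I}H_k. \tag{12}
$$

The next lemma shows that most dependent variables do worse, whatever the tuning.

**Lemma 2.** *Take the target to be $\tilde\pi$, and put $e_l=r_{S_l}\Phi_{-S_l}$. For every $\eta\in\Delta$ we have $\sum_{l=1}^Me_l^2\le1$. Every $\delta$-dependent $j\in S_l$ satisfies*
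$$
B_j\le(1-\delta)\Phi+\frac{\delta\tau}2+\frac{3e_l}{\delta\tau},\qquad B_j\max(x_j,y_j)\le\frac{4e_l}{\delta^2}.
$$

*Proof.* Let $s=\sum_{l=1}^Mr_{S_l}^2$. The affinity bound gives $\Phi_{-S_l}^2\le e^{1-s}$, so $\sum e_l^2\le se^{1-s}\le1$.

Fix $S=S_l$ and drop the indices $j$ and $l$. Let $\pi^0,\pi^1,R^0,R^1$ now refer only to the other variables of $S$, and put $d_s=\|R^s-R^{s*}\|$. Splitting according to $(\gamma_j,\gamma'_j)$ gives
$$
r_S=(1-\psi-x)d_0+(\psi-y)d_1+\sum|xR^0-yR^{1*}|. \tag{13}
$$
In particular $|x-y|\le r_S$. By symmetry we may assume that $\psi\le1/2-\delta$. Then $1-\psi-x\ge2\delta-r_S$. Hence $d_0\le r_S/\delta$, by (13) if $r_S\le\delta$ and trivially otherwise.

Let $\mu=(\pi^0+\pi^1)/2$, and let $\mathcal C$ be the event in the definition of $\delta$-dependence. Then $\mu(\mathcal C)\ge\delta$. The ratio of conditional to marginal odds is $\pi^1/\pi^0$, so $\min(\pi^0,\pi^1)\le\tau\mu/2$ on $\mathcal C$. Consequently $\|\pi^0-\pi^1\|\ge\delta/2$.

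By (13) and the triangle inequality, $\max(x,y)\|R^0-R^{1*}\|\le r_S$. Also
$$
\|R^0-R^{1*}\|=\|R^{0*}-R^1\|\ge\|\pi^0-\pi^1\|-d_0 .
$$
Together these give $\max(x,y)\le4r_S/\delta^2$. Since $B_j=\sum G(R^{0*},R^1)\le\Phi_{-S}$ by (9), the second inequality of the lemma follows.

For the first, suppose that $\Phi_{-S}>\tau/2$. By homogeneity, $\sum G(R^0,R^1)=\sum G(\pi^0,\pi^1)$. By (9), the terms of the last sum are at most $\tau\mu/2$ on $\mathcal C$ and at most $\Phi_{-S}\,\mu$ elsewhere. Therefore
$$
B_j\le\sum G(\pi^0,\pi^1)+d_0\le(1-\delta)\Phi_{-S}+\frac{\delta\tau}2+\frac{2e_l}{\delta\tau}.
$$
If $\Phi_{-S}\le\tau/2$, the same final bound follows from $B_j\le\Phi_{-S}$. Finally, $\Phi_{-S}\le\Phi+e_l$ by (11). ∎

### A.3 Proof of Theorem 2

Here $\Phi$ and $e_l$ are calculated under $\tilde\pi$, while $F_j$ and $B_j$ are calculated under $\pi$. The flows are the same under both. Replacing $\tilde\pi$ by $\pi$ changes $B_j$ by at most $2\kappa$ for $j\in I\cup J$. So the bounds involving $B_j$ in (12) and Lemma 2 hold with an additive error of $2\kappa$. Note also that $M^{-1}\sum e_l\le\sqrt\kappa$. Constants in $O(\cdot)$ depend only on $\delta$ and $\tau$.

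Following Volterra's idea, we combine two functions so that the shared quantity $\Phi$ cancels from the derivative.

*Step 1: parameters which are small on average.* Let $u_0$ be the value of $u_j$ at $A_j=2\epsilon$. The function $Z=-(u_j-u_0)_+$ satisfies $\nabla Z\cdot f\ge\tau x_j-F_j-2\epsilon$. Lemma 1(ii) gives $\limsup\langle\tau x_j-F_j\rangle_T\le2\epsilon$, and the same holds for $y_j$.

Now $F_k\le\kappa$ for $k\in I$, and $M^{-1}\sum_{j\in J}F_j=O(\sqrt\kappa)$ by (3) and Lemma 2. Hence, almost surely,
$$
\limsup_T\langle\Theta\rangle_T=O(\sqrt\kappa),\qquad\text{where}\quad\Theta=\sum_{k\in I}\frac{\psi_k}mA_k+\frac1M\sum_{j\in J}(A_j+D_j). \tag{14}
$$

*Step 2: the dependent variables.* Put $s_j=\epsilon/\min(A_j,D_j)\in(0,1]$. Direct differentiation gives
$$
\nabla(-1/x_j)\cdot f=\alpha(A_j)\Big(\frac{F_j}{x_j}-\tau\Big),\qquad \alpha(A)=\frac{(A-\epsilon)(1-\epsilon-A)}{(1-2\epsilon)A}, \tag{15}
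$$
and likewise for $y_j$. Here $1-A-\epsilon/A\le\alpha(A)\le1$ and $|F_j/x_j-\tau|\le1$.

For $j\in J$, let $Z_j=1/\max(x_j,y_j)$. By (3) and (15), almost everywhere,
$$
\nabla Z_j\cdot f\ge\tau-B_j-s_j-A_j-D_j. \tag{16}
$$

*Step 3: the background.* Put $K=\kappa^{-1/4}$. For $k\in I$, let
$$
Z_k=-\max\Big(\frac1{x_k},\ \frac1{y_k}-\frac K{\psi_k}\Big).
$$
Where the second entry is larger, we have $y_k<x_k$ and $D_k<1/K$. Then $F_k/y_k\ge\Phi-2\kappa$, and (15) gives
$$
\nabla Z_k\cdot f\ge\Phi-\tau-s_k-1/K-2\kappa .
$$
Where the first entry is larger, put $\ell=(1-y_k/x_k)_+$. Then (3) and (15) give
$$
\nabla Z_k\cdot f\ge\Phi-\tau-\Phi\ell-s_k-A_k-2\kappa .
$$
In this region $\ell\le KD_k$. In general $\ell^2\le4H_k/(\psi_kD_k)$. Multiplying these bounds gives $\ell^3\le4KH_k/\psi_k$. By Jensen's inequality and (12),
$$
\Phi\sum_{k\in I}\frac{\psi_k}m\Big(\frac{4KH_k}{\psi_k}\Big)^{1/3}\le e^{-H}\Big(\frac{4KH}m\Big)^{1/3}=O(\kappa^{1/4}).
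$$
Therefore, almost everywhere,
$$
\sum_{k\in I}\frac{\psi_k}m\nabla Z_k\cdot f\ge\Phi-\tau-\sum_{k\in I}\frac{\psi_k}m(s_k+A_k)-O(\kappa^{1/4}). \tag{17}
$$

*Step 4: parts (a) and (b).* Define
$$
Z=(1-\delta)\sum_{k\in I}\frac{\psi_k}mZ_k+\frac1M\sum_{j\in J}Z_j,\qquad \bar s=\sum_{k\in I}\frac{\psi_k}ms_k+\frac1M\sum_{j\in J}s_j .
$$
The function $Z$ is bounded and Lipschitz. Combining (16), (17) and Lemma 2, the terms in $\Phi$ cancel and we obtain
$$
\nabla Z\cdot f\ge\delta\tau/2-\bar s-\Theta-O(\kappa^{1/4}).
$$
For small $\kappa$, Lemma 1(ii) and (14) now give
$$
\liminf_T\langle\bar s\rangle_T\ge\delta\tau/4\quad\text{almost surely}. \tag{18}
$$
The weights in $\bar s$ sum to two, so (4) gives $1/\mathrm{Gap}\ge V\bar s/(2\epsilon)$. This proves (a).

Let $\lambda<1$ and $0<\beta<1$. Split the sum in (18) at $\beta T$. Since $\bar s\le2$ and $t_T\sim cT^{1-\lambda}/(1-\lambda)$,
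$$
\frac{\delta\tau}4\le2\beta^{1-\lambda}+(1-\lambda)\beta^{-\lambda}\liminf_T\frac1T\sum_{i\le T}\bar s(\eta^{(i)}).
$$
Choosing $2\beta^{1-\lambda}=\delta\tau/8$ bounds this lower limit from below by some $C(\delta,\tau,\lambda)>0$. Now sum Lemma 1(iii) with the weights of $\bar s$, use $1/F_j\ge s_j/\epsilon$, and apply Fatou's lemma. This proves (b).

*Step 5: part (c).* Work at the limit. Put $\Phi'=\Phi-2\kappa$ and suppose first that $\Phi'>\tau$. Let $k\in I$. The value $A_k=1-\epsilon$ would give $F_k\le\kappa<\tau x_k$, contrary to (5). Hence (3) and (5) give
$$
\Phi'\min(x_k,y_k)\le F_k\le\tau x_k .
$$
This forces $x_k/y_k\ge\Phi'/\tau$ and $F_k>\tau y_k$, so $D_k=1-\epsilon$. By (12),
$$
\log(1/\tau)\ge H\ge(1-\epsilon)\,m\big(\sqrt{\Phi'/\tau}-1\big)^2 .
$$
Thus $\Phi\le\tau+O(\sqrt\kappa)$, and this also holds if $\Phi'\le\tau$.

If $j\in J\cap S_l$ has $A_j,D_j>\epsilon$, then $B_j\ge\tau$ by (3) and (5). For small $\kappa$, Lemma 2 then gives $e_l\ge(\delta\tau)^2/12$. Since $\sum e_l^2\le1$, there are at most $144/(\delta\tau)^4$ such blocks. ∎

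### A.4 Proof of Theorem 3

Constants in $O(\cdot)$ now depend only on $\nu$ and $\tau$, and $\kappa$ is taken sufficiently small. Note that $\epsilon\le\kappa\psi$.

*Part (a).* Under (7), the background proposal $q_I$ is reversible for the background law. Its eigenvalues on mean-zero functions have modulus at most $1/2$. Acceptance depends only on the core move, so
$$
P_\eta=P_{\rm acc}\otimes q_I+P_{\rm rej}\otimes\mathrm{Id}.
$$
Here $P_{\rm acc}$ is the kernel of accepted core moves, which is a self-adjoint contraction on $L^2(\nu)$. The operator $P_{\rm rej}$ is diagonal, with entries at most $b\psi\le1/4$.

Hence $P_\eta$ has norm at most $3/4$ on the orthogonal complement of the functions of the core. On functions of the core, it acts as a Metropolis chain for $\nu$ which proposes each single flip with probability at least $\psi/2$. The gap of that chain is at least $\psi$ times a positive constant depending only on $\nu$.

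*Part (b).* We construct a region which the mean field enters and cannot leave. The transfer to the algorithm is a lock-in argument of the kind used in stochastic approximation (Borkar, 2008).

*Step 1: the core has a lower acceptance rate than the background.* Let $\Phi_I=\sum\min(Q_I,Q_I^*)$, and let $G$ be the function of Section A.2 with $S$ equal to the core. If $\theta$ is a centred Cauchy variable with scale $1/2$, then $\min(s,t)=\sqrt{st}\;\mathrm E\,e^{\mathrm i\theta\log(s/t)}$. Applying this to each term of $G$ gives
$$
G(s,t)=\sqrt{st}\ \mathrm E\Big[e^{\mathrm i\theta\log(s/t)}\prod_{k>b}\chi_k(\theta)\Big],
$$
where
$$
\chi_k(\theta)=1-x_k-y_k+2\sqrt{x_ky_k}\cos\{\theta\log(x_k/y_k)\}.
$$
If $\sqrt{x_k}+\sqrt{y_k}\le1$ for all $k$, then every $\chi_k$ is non-negative. It follows that $G(s,t)\le\sqrt{st}\,\Phi_I$.

Put $\rho=\max_{j\le b}\sum(\nu_j^0\nu_j^1)^{1/2}$. The assumption on $\nu$ says exactly that $\rho<1$. Suppose that all core flows are at most $3\psi$. From any state, a change to the core is then proposed with probability $O(\kappa)$, so $r_S$ and the quantity $d_0$ in the proof of Lemma 2 are $O(\kappa)$. As in that proof, $B_j\le\sum G(\nu_j^0,\nu_j^1)+d_0$. Together with (11), this gives
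$$
B_j\le\rho\,\Phi_I+O(\kappa)\quad(j\le b),\qquad \Phi_I-O(\kappa)\le\Phi\le\Phi_I. \tag{19}
$$

*Step 2: the background at $D_k=1-\epsilon$.* Fix $\tau_1$ with $\tau<\tau_1<\min(1,2\tau,\tau/\rho)$. For now, set every background $D_k$ equal to $1-\epsilon$, and write $y=(1-\epsilon)\psi$ for the common delete flow.

For the target consisting of the background alone, with $S=\{k\}$, we have $\Phi_I=(1-x_k-y)G(1,1)+2G(x_k,y)$. By (10), $\Phi_I$ is non-increasing in each $x_k\ge y$.

When all the $x_k$ equal $x$, we have $\Phi_I=1$ at $x=y$, and $\Phi_I\le\exp\{-N(\sqrt x-\sqrt y)^2\}$ by (12). So $\Phi_I=\tau_1$ at some $x_*>y$ with $x_*/y=1+O(\sqrt\kappa)$. If the common value $x$ lies in $[y,x_*]$ and the core flows are at most $3\psi$, then (3), (12) and (19) give
$$
F_k/x\ge\Phi\,y/x\ge(\tau+\tau_1)/2. \tag{20}
$$

*Step 3: a trapping region.* Let $\Omega$ be the set of $z$ which satisfy, for all $j\le b$ and $k,l>b$,
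$$
\text{(i) } x_j,y_j\le3\psi,\qquad \text{(ii) } x_*\le x_k\le2y/\tau,\qquad \text{(iii) } u_k-u_l\le\omega,\qquad \text{(iv) } v_k-u_k\ge L .
$$
This is a polyhedron in $\mathbb R^{2p}$. We choose $\omega>0$ small and then $L$ large. We first check that $f$ points strictly inwards on the faces (i)–(iii) when all background $D_k$ equal $1-\epsilon$. In this case (ii) implies $\Phi_I\le\tau_1$.

- By (19), $B_j\le\rho\tau_1+O(\kappa)<\tau$. So (3) shows that the larger flow of each core variable has negative drift. This deals with (i).
- If $x_k=2y/\tau$, then $F_k\le y<\tau x_k$. If $x_k=x_*$, then (iii) places every $x_l$ near $x_*$. For small $\omega$, (20) and continuity give $F_k>\tau x_k$. This deals with (ii).
- If $u_k-u_l=\omega$, then $x_k>x_l>y$. Use $G$ for the full target with $S=\{k,l\}$. Moves which change both variables contribute equally to $F_k$ and $F_l$, so
$$
F_k-F_l=(1-x_l-y)G(x_k,y)-(1-x_k-y)G(x_l,y)\le(x_k-x_l)\Big(\frac{\Phi_{-S}}2+y\Big)
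$$
by (9) and (10). By (11), $\Phi_{-S}\le\tau_1+O(\kappa)$. Since $\tau_1<2\tau$, we obtain $F_k-F_l<\tau(x_k-x_l)$. So $u_k-u_l$ has negative drift, which deals with (iii).

These strict inequalities hold on compact subsets of $\Delta$, including points with core parameters equal to $\epsilon$. For large $L$, conditions (ii) and (iv) put every $D_k$ as close to $1-\epsilon$ as we wish, so the inequalities hold on the corresponding faces of $\Omega$. For (iv), the drift of $v_k-u_k$ is $\tau(x_k-y_k)\ge\tau(x_*-y)>0$ throughout $\Omega$.

By uniform continuity, there is $\beta>0$ such that the following holds whenever $z\in\Omega$ and $|z'-z|\le\beta$. First, $B_j(z')\le\tau-\beta$ for all $j\le b$. Second, if an affine constraint defining $\Omega$ has slack at most $\beta$ at $z$, then moving in the direction $f(z')$ increases that slack.

*Step 4: the mean field enters $\Omega$.* Written in terms of $\eta$, the equation $\dot z=f$ extends to a Lipschitz differential equation on $\Delta$. Start it from (7) with $\bar D=1-\epsilon$. Then the $D_k$ stay fixed, and by symmetry the $x_k$ have a common value $x$, initially equal to $y$.

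Run the equation until $x=x_*$ or a core flow reaches $2\psi$. During this period, (15) and (20) show that $1/x$ decreases at rate at least $(\tau_1-\tau)/4$. Since $1/y-1/x_*=O(\sqrt\kappa/\psi)$, the period has length $O(\sqrt\kappa/\psi)$. The reciprocal of each core flow starts above $1/\psi$ and changes at rate at most one, again by (15). So $x$ reaches $x_*$ first.

At a slightly later time $t^*$, conditions (i)–(iii) hold strictly. By continuous dependence on the initial value, this remains true for $\bar D$ sufficiently close to $1-\epsilon$. Condition (iv) then also holds strictly, because $v_k$ starts arbitrarily high and $|\dot v_k|\le1$.

*Step 5: the algorithm stays near $\Omega$.* Put $\xi_0=0$ and $\hat z_i=z^{(i)}-\xi_{i-1}$. Then
$$
\hat z_{i+1}=\hat z_i+\phi_if(\hat z_i+\xi_{i-1}).
$$
Suppose that $c$ and $\sup_i|\xi_i|$ are sufficiently small. Since $f$ is bounded and Lipschitz, Gronwall's inequality gives $\hat z_i\in\Omega$ at the first $i$ with $t_i\ge t^*$. The sequence then remains in $\Omega$: one step cannot remove a slack larger than $\beta$, and any smaller slack increases. By Lemma 1(i), this happens with probability tending to one as $c\to0$. On this event, $B_j(\eta^{(i)})\le\tau-\beta$ for all $j\le b$ and all large $i$.

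*Step 6: the core flows fall to $\epsilon$.* Put $\tilde z_i=\hat z_i+\lim_T\xi_T$. This sequence has increments $\phi_if(\eta^{(i)})$, and $\tilde z_i-z^{(i)}\to0$. Fix $j\le b$ and $\epsilon'>\epsilon$, and let $W_i$ be the value of $\max(x_j,y_j)$ at $\tilde z_i$.

Suppose that $W_i\ge\epsilon'$ and $i$ is large. Consider a flow of $j$ which is within a sufficiently small fixed distance of $W_i$. By (3), the corresponding component of $f$ is at most $-\beta\epsilon'/2$. Its parameter is bounded away from both $\epsilon$ and $1-\epsilon$. A flow further from $W_i$ cannot overtake it in one step. Hence $W_{i+1}\le W_i-\beta'\phi_i$ for some fixed $\beta'>0$.

Since $\sum\phi_i=\infty$ and $W_{i+1}-W_i\to0$, we conclude that $\limsup W_i\le\epsilon'$. Letting $\epsilon'\downarrow\epsilon$ and using (4) proves (b).

*Part (c).* For small $c$, the event in (b) has probability at least $1/2$. On it, $\limsup_iF_j(\eta^{(i)})\le\epsilon$. The result follows from Lemma 1(iii) and Fatou's lemma. ∎
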